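\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Var}{\operatorname{Var}}
\begin{document}

\title{Bufferless Queues That Lose No Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bufferless single-server queue discards every packet that arrives during a service. This paper finds the exact capacity of the resulting timing channel in three settings, without feedback and with no limit on the arrival rate. When the service time is a constant $\Delta$ plus an exponential time of rate $\mu$, the bufferless queue has the capacity of the infinite-buffer queue if and only if $\mu\Delta\ge\log(1+1/e)$. In slotted time, when the service time $S$ is one slot plus a compound geometric time of finite mean, an explicit condition is shown to be necessary and sufficient for the capacity to reach the upper bound $\log(1+e^{-h(S)})$, where $h$ is entropy. For a geometric server with parameter $p$, the condition is $p+p^p\ge1$. Finally, let the service time be a sufficiently large constant plus a mixture of exponentials with finite entropy and rates bounded away from zero. Then the bufferless capacity has a closed form and equals the feedback capacity. If the mixture is not a single exponential, removing the buffer strictly increases the capacity.
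\end{abstract}

\section{Introduction}

In a timing channel, the message is carried by the instants at which packets are sent. Anantharam and Verd\'u \cite{AV} modeled such a channel by a first-in first-out (FIFO) queue with an infinite buffer and independent and identically distributed (iid) service times. They found its capacity for exponential service, and its feedback capacity for general service.

Tavan, Yates and Bajwa \cite{TYB} asked what happens when the buffer is removed. The transmitter then does not know which of its packets are served, and neither does the receiver. They gave a single-letter upper bound $\overline C(S)$ and evaluated Poisson inputs, which achieve $0.3340$ nats per mean service time for an exponential server, against $0.3679$ with a buffer. They left open the problem of finding achievable rates that meet an upper bound for $\cdot$/M/1 and $\cdot$/G/1 queues. We know of no earlier exact capacity for a bufferless queue with random service times and unrestricted arrivals.

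This paper shows that the loss can vanish entirely, and that a buffer can even be harmful. Write the service time as $S=\Delta+N$, with a constant latency $\Delta\ge0$ and a random part $N\ge0$. With or without a buffer or feedback, no rate exceeds the positive root $\lambda$ of
\begin{equation}\label{eq:lambda}
\lambda e^{\lambda\Delta}=e^{-h(S)}.
\end{equation}
We prove three results about the bufferless capacity $C$ without feedback.

First, let $N$ be exponential with rate $\mu$, in which case the infinite-buffer capacity is $\lambda$. Theorem~\ref{thm:exp} shows that $C=\lambda$ if and only if
\begin{equation}\label{eq:threshold}
\mu\Delta\ge\log(1+1/e)=0.3132\ldots
\end{equation}
Thus the buffer is worthless exactly when the latency is at least about $23.9\%$ of the mean service time. Our optimal input consists of dense bursts of a fixed duration, started at the points of a renewal process.

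Second, in slotted time, let $S$ be one slot plus a compound geometric time of finite mean. This class contains all log-convex distributions on the positive integers with finite mean. Theorem~\ref{thm:slot} gives an explicit necessary and sufficient condition for $C$ to reach the corresponding bound. For a geometric server with parameter $p$, the bufferless and infinite-buffer capacities agree if and only if $p+p^p\ge1$, that is, $p\ge p^*\approx0.304$.

Third, let $N$ be any mixture of exponentials with finite entropy and rates at least $\mu>0$. Hyperexponential laws and gamma laws of shape less than one are examples. Theorem~\ref{thm:mix} shows that $C=\lambda$ whenever $\lambda\le\mu/21$, which holds for all large $\Delta$. If $N$ is not exponential and $\Delta$ is large enough, $C$ is \emph{strictly larger} than the capacity of the same server with an infinite FIFO buffer.

Whenever these results give equality, the bound $\overline C(S)$ of \cite{TYB} is tight and feedback does not help the bufferless queue. We do not determine the value of $C$ below the thresholds. In particular, its value for the exponential server with $\Delta=0$ is not found here.

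Several earlier works are related. The slotted infinite-buffer queue with geometric service is solved in \cite{BA,Thomas}. Upper bounds for the slotted bufferless queue, and the case of memoryless arrivals and service, appear in \cite{TYB2}. Conditions under which feedback increases the FIFO capacity are given in \cite{AT,ST}. The general plan of reproducing the feedback-optimal output law without feedback is not new. It is carried out by Burke's theorem in \cite{AV}, under a packet budget in \cite{FGZ}, and for channels whose state is the previous output in \cite{PAW,ZCW}. Our contribution is to find such inputs for the bufferless queue, together with the obstructions that make the thresholds sharp. The construction in the Appendix is in the spirit of the algebraic one-dependent processes of \cite{AGKV}. It uses Boolean cumulants \cite{SW} and an induction familiar from the local lemma \cite{Shearer}.

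Section~\ref{sec:model} sets up the model. Section~\ref{sec:converse} proves the upper bound and identifies the output of any code that approaches it. Section~\ref{sec:specific} derives necessary conditions for particular queues to reach the bound, and Section~\ref{sec:ach} constructs the optimal inputs. Section~\ref{sec:concl} concludes.

Logarithms are natural. We write $h(\cdot)$ for differential entropy, or for discrete entropy in slotted time, and $\E[X;B]$ for the expectation of $X$ times the indicator of $B$.

\section{System Model}\label{sec:model}

An arriving packet is served if the server is idle and is lost otherwise. The $i$th admitted packet has service time $S_i=\Delta+N_i$. These times are iid and independent of the arrivals. We use two versions of the model.

In \emph{continuous time}, $\Delta\ge0$ and $N$ has density
\begin{equation}\label{eq:mixture}
f(x)=\E[Re^{-Rx}],\qquad x>0,
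\end{equation}
where the random rate satisfies $0<\mu\le R<\infty$. We set $f(x)=0$ for $x\le0$ and assume $h(S)>-\infty$. The case $R=\mu$ is the \emph{shifted exponential} server.

In \emph{slotted time}, all times are integers and $\Delta=1$. The variable $N$ has finite mean and probabilities $f_k=\Prob[N=k]$ with $f_0>0$. It is \emph{compound geometric}, meaning that $F(z)=\sum_kf_kz^k$ satisfies
\begin{equation}\label{eq:cg}
\frac1{F(z)}=c_0-\sum_{j\ge1}c_jz^j,\qquad c_j\ge0.
\end{equation}
Then $c_0-\sum_{j\ge1}c_j=1$. Equivalently, $N$ is the sum of a geometric number of iid positive delays. By Kaluza's theorem \cite{Kaluza}, every positive log-convex sequence $(f_k)$ satisfies \eqref{eq:cg}.

\subsection{Encoder}

The message $U$ is uniform on $\{1,\ldots,M_n\}$. As in \cite{TYB}, a codeword is an infinite sequence of arrival times with no constraint on their rate. We regard it as an unbounded, locally finite set $\A\subset[0,\infty)$. It contains an initial packet at time zero, which departs at $t_0=S_0$. Let
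\[
\omega(t)=\inf\{a-t:\ a\in\A,\ a\ge t\}.
\]
The idling times $W_i$, inter-departure times $D_i$ and departure times $t_i$ obey
\begin{equation}\label{eq:rec}
W_i=\omega(t_i),\qquad D_{i+1}=t_{i+1}-t_i=W_i+S_{i+1}.
\end{equation}
A packet arriving exactly at a departure is therefore admitted. This convention matters only in slotted time.

\subsection{Decoder}

The decoder estimates $U$ from $D_0=t_0$ and $D_1,\ldots,D_n$. We write $\epsilon_n$ for its maximal error probability and $T_n=\E[t_n]$ for the mean decoding time.

\subsection{Capacity}

\begin{defn}
The capacity $C$ is the supremum of $\liminf_n(\log M_n)/T_n$ over sequences of codes with $\epsilon_n\to0$.
\end{defn}

Let $C_\infty$ be the same quantity for the infinite-buffer FIFO queue, and let $C_F$ be the capacity when the encoder observes departures causally. With feedback, the encoder can itself drop or hold back packets. Hence $C_F$ is the same for both queues, and $C_F\ge\max(C,C_\infty)$.

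Define $\lambda>0$ by requiring that
\begin{equation}\label{eq:q}
q(d)=e^{-h(S)-\lambda d},\qquad d\ge\Delta,
\end{equation}
be a probability density, or a probability mass function in slotted time. In continuous time this is \eqref{eq:lambda}. In slotted time it gives $\lambda=\log(1+e^{-h(S)})$.

The recursion \eqref{eq:rec} makes sense for any closed set $\A$, and it is convenient to allow such sets when designing inputs.

\begin{defn}
A random closed subset of $[0,\infty)$, or of $\{0,1,\ldots\}$ in slotted time, is \emph{matched} if \eqref{eq:rec}, started from $t_0=0$ with independent service times, makes $D_1,D_2,\ldots$ iid with law $q$.
\end{defn}

\section{Converse Theorems}\label{sec:converse}

The following is the maximum-entropy converse of \cite{AV,TYB}, with the latency taken into account and the divergence term retained. Let $K_n$ be the relative entropy of the law of $(D_1,\ldots,D_n)$ with respect to $q^{\otimes n}$.

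\begin{lem}\label{lem:fano}
For either queue, with or without feedback, every code satisfies
\[
(1-\epsilon_n)\log M_n\le\lambda T_n-K_n+\log2 .
\]
\end{lem}
\begin{IEEEproof}
In each case $D_0$ is independent of $U$, and $W_i$ is a function of $U,D_0,\ldots,D_i$. Thus $I(U;D_0,\ldots,D_n)$ equals
\[
\sum_{i=1}^n\E\log\frac{f_S(S_i)}{q(D_i)}=\lambda\E[t_n-t_0]
\]
minus the conditional relative entropy of $(D_1,\ldots,D_n)$ given $D_0$ with respect to $q^{\otimes n}$. The latter is at least $K_n$ by convexity. Fano's inequality completes the proof.
\end{IEEEproof}

\begin{thm}\label{thm:conv}
We have $C_F\le\lambda$. Suppose that $C=\lambda$ or $C_\infty=\lambda$. Then the corresponding queue has a sequence of codes with $T_n=O(n)$ and the following property. If $J$ is an independent uniform index in $\{1,\ldots,n-1\}$, then for each fixed $k$ the law of $(D_J,\ldots,D_{J+k})$ tends to $q^{\otimes(k+1)}$ in total variation.
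\end{thm}
\begin{IEEEproof}
The bound follows from Lemma~\ref{lem:fano}. For codes with $\epsilon_n\to0$ and rates tending to $\lambda$, the lemma gives $K_n=o(T_n)$. The variational inequality for relative entropy gives
\[
K_n\ge\tfrac\lambda2\E[t_n-t_0]-n\log\E_q[e^{\lambda D/2}].
\]
Hence $T_n=O(n)$ and $K_n=o(n)$. Relative entropy with respect to a product law is superadditive over disjoint blocks. The relative entropies of the blocks $(D_j,\ldots,D_{j+k})$, $1\le j\le n-k$, therefore sum to at most $(k+1)K_n$. Now apply convexity and Pinsker's inequality.
\end{IEEEproof}

The same calculation gives $I(X;X+S)\le\lambda\E[X+S]$ for every $X\ge0$ independent of $S$. So the bound of \cite[Thm.~1]{TYB} satisfies $C\le\overline C(S)\le\lambda$.

\section{Queue-specific Outer Bounds}\label{sec:specific}

\subsection{The Shifted Exponential Server}

An interval without arrivals at time $t_i+\Delta$ can show up in the output in two disjoint ways. Either the server is still idle from time $t_i$, or it has just finished another, very fast, service. Memorylessness limits the total probability of the two. Put $Y_i=D_i-\Delta=W_{i-1}+N_i$ and $g(w)=(1-e^{-\mu w})^+$.

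\begin{lem}\label{lem:ineq}
Let $N$ be exponential with rate $\mu$, let $\delta>0$, and put $s=\Delta+\delta$. For every codeword and every $i\ge1$,
\begin{equation}\label{eq:ineq}
\E[g(W_i-s)]+\frac{\E[g(W_{i+1}-\delta);\,Y_{i+1}\le\delta]}{1-e^{-\mu\delta}}
\le e^{\mu s}\,\E[g(W_i);\,Y_i>s].
\end{equation}
\end{lem}
\begin{IEEEproof}
Let $G=g(\omega(t_i+s))$. Since $t+\omega(t)$ is nondecreasing, $G\ge g(W_i-s)$. The first term of \eqref{eq:ineq} is thus at most $\E[G;W_i>\delta]$.

If $Y_{i+1}\le\delta$, then $W_i\le\delta$, $N_{i+1}\le\delta$ and $t_{i+1}\le t_i+s\le t_{i+1}+\delta$. In particular $G\ge g(W_{i+1}-\delta)$. As $N_{i+1}$ is independent of $(W_i,G)$, the second term is at most $\E[G;W_i\le\delta]$.

The left side is therefore at most $\E[G]$. By memorylessness, $\E[G]=\E[g(W_i)\mid N_i>s]$. Finally, $N_i>s$ has probability $e^{-\mu s}$ and implies $Y_i>s$.
\end{IEEEproof}

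\begin{thm}\label{thm:expconv}
For the shifted exponential server, $C<\lambda$ if \eqref{eq:threshold} fails.
\end{thm}
\begin{IEEEproof}
Here $\lambda e^{\lambda\Delta}=\mu/e$, so $\lambda<\mu$. Let $\Gamma(y)=1-2e^{-\mu y}$ for $y>0$ and $\Gamma(y)=0$ otherwise. Then $\E[\Gamma(w+N)]=g(w)$ for all real $w$. Each $g(W_j-x)$ in \eqref{eq:ineq} can thus be replaced by $\Gamma(Y_{j+1}-x)$. All terms become expectations of bounded functions of $(Y_i,Y_{i+1},Y_{i+2})$.

Suppose $C=\lambda$. Average over $i$ and the message, and pass to the limit using Theorem~\ref{thm:conv}. In the limit the $Y_j$ are iid exponential with rate $\lambda$, and
\[
\E[\Gamma(Y-x)]=e^{-\lambda x}\,\frac{\mu-\lambda}{\mu+\lambda},\qquad x\ge0.
\]
Canceling the positive constant gives
\[
e^{-\lambda s}+\frac{1-e^{-\lambda\delta}}{1-e^{-\mu\delta}}\,e^{-\lambda\delta}\le e^{(\mu-\lambda)s}.
\]
As $\delta\to0$, this becomes $e^{\mu\Delta}\ge1+\lambda e^{\lambda\Delta}/\mu=1+1/e$.
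\end{IEEEproof}

\subsection{The Slotted Queue}

Put $\zeta=e^{-h(S)}$ and $r=1/(1+\zeta)$, so that $q(d)=\zeta r^d$. For $k\ge0$ define
\[
u_k=c_0-\sum_{j=1}^kc_j=1+\sum_{j>k}c_j,\qquad V_k=\prod_{l=0}^{k-1}(1+\zeta u_l).
\]
Capacity will be governed by the inequality
\begin{equation}\label{eq:crit}
\sum_{j\ge1}c_jV_j\le c_0,
\end{equation}
apart from the exceptional service laws with
\begin{equation}\label{eq:exc}
f_{k+1}=rf_k\quad\text{for all }k\ge1.
\end{equation}
Since $r^{-k}=1+\zeta\sum_{l<k}r^{-l}$, we have the identity
\begin{equation}\label{eq:eta}
\eta_k:=r^{-k}-\zeta\sum_{l<k}u_lr^{-l}=c_0-\sum_{j\ge1}c_jr^{-\min(j,k)}.
\end{equation}

An input law is a measure $m$ on binary sequences indexed by $0,1,\ldots$, with ones marking arrivals. For a word $x$, let $m(x)$ be the mass of the sequences that begin with $x$, and let $m(x\,\cdot)$ be the unnormalized law of what follows $x$. Let $\sigma$ act on measures by deleting the first symbol, and put $\tau=r^{-1}\sigma$.

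\begin{lem}\label{lem:matched}
A probability law $m$ is matched if and only if
\begin{equation}\label{eq:fixed}
m(0^w1\,\cdot)=\zeta r^{w+1}\Big(c_0m-\sum_{j=1}^wc_j\tau^jm\Big)\quad\text{for all }w\ge0.
\end{equation}
\end{lem}
\begin{IEEEproof}
At most one law is matched. To see this, let $x$ list the arrivals at times $0,\ldots,L-1$ and let $y$ list the departures at times $1,\ldots,L$. The server is idle at the first position where $x$ and $y$ differ, so $y\le x$ lexicographically. Also, $y=x$ has positive probability because $f_0>0$. The transition matrix from $x$ to $y$ is thus triangular and invertible.

The joint law of the event $D_1=d+1$ and the input from time $d+1$ onward is $\sum_{w+s=d}f_s\sigma^sm(0^w1\,\cdot)$. If $m$ is matched, the remaining input given $D_1$ is also matched, so its law is $m$. It follows that $m$ is matched if and only if this sum equals $\zeta r^{d+1}m$ for every $d\ge0$. As an identity of formal power series, this reads
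\[
F(z\tau)\sum_{w\ge0}z^w\,\frac{m(0^w1\,\cdot)}{\zeta r^{w+1}}=\frac m{1-z}.
\]
Multiplying by $1/F(z\tau)$ gives \eqref{eq:fixed}.
\end{IEEEproof}

\begin{thm}\label{thm:slotconv}
In the slotted model, $C<\lambda$ unless \eqref{eq:crit} or \eqref{eq:exc} holds.
\end{thm}
\begin{IEEEproof}
Suppose $C=\lambda$. For the codes of Theorem~\ref{thm:conv}, let $m$ be a weak limit point of the law of the input from time $t_J$ onward. The law of the next $L$ output symbols is a linear function of the law of the next $L$ input symbols. Hence $m$ is matched. Splitting according to the first arrival and using \eqref{eq:fixed},
\begin{align}
\tau^km&=r^{-k}m(0^k\,\cdot)+\zeta\sum_{w<k}\tau^{k-1-w}\Big(c_0-\sum_{j=1}^wc_j\tau^j\Big)m\nonumber\\
&=r^{-k}m(0^k\,\cdot)+\zeta\sum_{l<k}u_l\tau^lm.\label{eq:shift}
\end{align}
Taking total masses gives $m(0^k)=r^k\eta_k$. By \eqref{eq:eta}, $\eta_k$ decreases to $\eta_\infty=c_0-\sum_{j\ge1}c_jr^{-j}$, which must be nonnegative.

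Assume $\eta_\infty>0$. Evaluate \eqref{eq:shift} on the word $0^L$, divide by $m(0^L)$, and let $L\to\infty$. The first term on the right tends to one. Since $V_k=1+\zeta\sum_{l<k}u_lV_l$, induction gives $(\tau^km)(0^L)/m(0^L)\to V_k$. The right side of \eqref{eq:fixed} is nonnegative on $0^L$. Thus $\sum_{j=1}^wc_jV_j\le c_0$ for every $w$, which is \eqref{eq:crit}.

Assume instead $\eta_\infty=0$. By \eqref{eq:fixed}, the measure $c_0m-\sum_{j\ge1}c_j\tau^jm$ is nonnegative, and its mass is zero. So $m=\sum_jp_j\sigma^jm$ for the probability vector $p_j=c_jr^{-j}/c_0$. For any event $B$, the bounded sequence $\xi_k=(\sigma^km)(B)$ satisfies $\xi_k=\sum_jp_j\xi_{k+j}$, and this recursion extends it to negative $k$. By the Choquet--Deny theorem \cite[Ch.~XI]{Feller}, such a sequence has period $j$ whenever $p_j>0$. Hence $\sigma^jm=m$ whenever $c_j>0$.

Now \eqref{eq:fixed} makes every $m(0^w1\,\cdot)$ a multiple of $m$, so $m$ is a renewal process. It is aperiodic because $m(1)>0$. Its renewal sequence $(\sigma^km)(1)$ is periodic, and converges by the renewal theorem, so it is constant. The symbols are therefore iid, say with $m(0)=\alpha$. Matching the generating functions of $W_0+N_1$ and $D_1-1$ gives
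\begin{equation}\label{eq:excF}
F(z)=\frac{(1-r)(1-\alpha z)}{(1-\alpha)(1-rz)},
\end{equation}
which implies \eqref{eq:exc}.
\end{IEEEproof}

\subsection{The Infinite-Buffer Queue}

To compare the two queues, we use the observation of Aptel and Tchamkerten \cite{AT} that a FIFO idling time has the form $(X-N)^+$ with $X$ independent of $N$.

\begin{thm}\label{thm:fifo}
In the continuous-time model, $C_\infty<\lambda$ if $\E[R]=\infty$ or $\Var(R)>\lambda\E[R]$.
\end{thm}
\begin{IEEEproof}
Suppose $C_\infty=\lambda$ and take the codes of Theorem~\ref{thm:conv}. Let $a_i$ and $b_i$ be the times at which packet $i$ arrives and enters service. Then $W_i=(X_i-N_i)^+$, where $X_i=(a_{i+1}-b_i-\Delta)^+$ is independent of $N_i$. The means of $X_J\le W_J+N_J$ are bounded because $T_n=O(n)$. Let $X$ be a limit in law along a subsequence, and put $W=(X-N)^+$ with $N$ independent of $X$. By Theorem~\ref{thm:conv}, $W$ plus an independent copy of $N$ is exponential with rate $\lambda$. Thus
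\[
\E[e^{-sW}]=\lambda\Big/\E\Big[\frac{R(\lambda+s)}{R+s}\Big].
\]
Letting $s\to\infty$ gives $\Prob[W=0]=\lambda/\E[R]$. This probability is positive since $N$ is unbounded, so $\E[R]<\infty$. The denominator equals $\E[R]-\E[R(R-\lambda)/(R+s)]$, whence
\[
\lim_{s\to\infty}s\,\E[e^{-sW};W>0]=\lambda\,\frac{\E[R^2]-\lambda\E[R]}{\E[R]^2}.
\]
On $w>0$, the variable $W$ has density $\E[f(X-w)]$, and $f$ is bounded. The same limit therefore equals $\E[f(X)]$. As $R$ and $e^{-Rx}$ are negatively correlated, $f(x)\le\E[R]\Prob[N>x]$. So the limit is at most $\E[R]\Prob[W=0]=\lambda$, that is, $\Var(R)\le\lambda\E[R]$.
\end{IEEEproof}

Theorem~3 of the preprint \cite{ST} asserts that restricting to idling times of this form never lowers the single-letter bound when the service time is unbounded. The proof above contradicts that assertion for the present laws. For instance, when $\E[R]=\infty$, an idling time that produces $q$ has no atom at zero, whereas $(X-N)^+$ always has one.

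\section{Achievability}\label{sec:ach}

We first show that a matched input is enough, even if it contains whole intervals of arrivals.

\begin{lem}\label{lem:coding}
If a matched input exists, then $C=C_F=\lambda$.
\end{lem}
\begin{IEEEproof}
Start with $t_0=0$ and allow closed sets as codewords. Given $\A$, the departure times have density
\begin{equation}\label{eq:density}
\prod_{i=1}^nf_S\big(t_i-t_{i-1}-\omega(t_{i-1})\big).
\end{equation}
For a matched input, the information density is $\imath_n=\sum_{i=1}^n\log(f_S(S_i)/q(D_i))$. Let $\bar d$ be the mean of $q$. The law of large numbers gives $\imath_n/n\to\lambda\bar d$ and $t_n/n\to\bar d$.

Fix a small $\gamma>0$ and put $T=n(\bar d+\gamma)$. By Shannon's bound \cite{Shannon}, a random code of size $M$ has mean error probability at most $\Prob[\imath_n\le\log M+n\gamma/2]+e^{-n\gamma/2}$. After expurgation we obtain at least $e^{n(\lambda\bar d-\gamma)}$ codewords such that, uniformly over them, the probability of an error or of $t_n>T$ tends to zero.

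In continuous time, replace each codeword $\A$ by the locally finite set $\{\lceil ka\rceil/k:a\in\A\}$. Because $\A$ is closed, the new function $\omega$ tends pointwise to the old one as $k\to\infty$. Since $f_S$ is continuous except at $\Delta$, the densities \eqref{eq:density} converge almost everywhere. By Scheff\'e's lemma we can choose $k=k(n)$ so that each output law changes by at most $1/n$ in total variation.

Finally, add an arrival at every integer time after $T$, delay the codeword by $L=\lceil\sqrt n\rceil$, and insert the initial packet at time zero. With probability tending to one, $S_0<L$, decoding succeeds, and $t_n\le L+T$. In all cases $t_n\le L+T+\sum_{i=0}^n(1+S_i)$. Sample means of the $S_i$ are uniformly integrable, so $T_n\le T+o(n)$. Hence $C\ge(\lambda\bar d-\gamma)/(\bar d+\gamma)$. Let $\gamma\to0$ and use Theorem~\ref{thm:conv}.
\end{IEEEproof}

\subsection{Achievability for the Shifted Exponential Server}

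Put $\rho=\lambda/\mu$ and $\theta=\mu-\lambda$, and define $\ell>0$ by
\begin{equation}\label{eq:ell}
1-e^{-\mu\ell}=\rho e^{-\theta\Delta}=e^{-1-\mu\Delta}.
\end{equation}
Condition \eqref{eq:threshold} is exactly $\ell\le\Delta$. The transmitter runs a renewal process with inter-renewal density $q$, and sends packets continuously for a time $\Delta+\ell$ after each renewal.

We describe this input by a Markov process on $[0,\Delta+\ell]\cup\{\mathrm{off}\}$. The state increases at unit speed and becomes \emph{off} on passing $\Delta+\ell$. While it is at least $\Delta$ or off, it jumps to $0$ at rate $\lambda$. The set $\A$ consists of the times at which the state is not off. Let $P_t$ be the transition kernel, and let $\delta_\Delta$ be the unit mass at $\Delta$. With $\nu_0=\theta e^{\mu\ell}$, the initial law is
\[
\nu(x)=\begin{cases}\nu_0\rho e^{-\theta x},&0<x<\Delta,\\ \nu_0e^{-\mu(x-\Delta)},&\Delta<x<\Delta+\ell,\end{cases}
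\qquad\nu(\{\mathrm{off}\})=1-\rho.
\]
Write $\nu_{\rm on}$ for its restriction to $[0,\Delta+\ell]$.

\begin{lem}\label{lem:burst}
If $\ell\le\Delta$, then $\nu$ is a probability law, and
\begin{align}
\nu&=e^{-\theta y}\nu P_y+\int_0^y\theta e^{-\theta s}\,\delta_\Delta P_s\,ds\qquad(y\ge0),\label{eq:reset}\\
\nu_{\rm on}P_\Delta&=\rho\nu.\label{eq:return}
\end{align}
\end{lem}
\begin{IEEEproof}
The states that are at least $\Delta$ or off have mass $\nu_0/\mu$. The total mass is then $\nu_0(1-\rho e^{-\theta\Delta})/\theta=1$ by \eqref{eq:ell}.

Modify the process by resetting it to $\Delta$ at rate $\theta$. Then $\nu$ satisfies the balance equations. Indeed, its density decays at rate $\theta$ below $\Delta$ and at rate $\theta+\lambda=\mu$ above $\Delta$. The inflow at $0$ is $\lambda\nu_0/\mu=\nu(0+)$, and the jump of the density at $\Delta$ is $\theta$. The off state has inflow $\nu_0e^{-\mu\ell}=\theta$ and outflow $\mu(1-\rho)=\theta$. So $\nu$ is stationary for the modified process, and conditioning on the last reset gives \eqref{eq:reset}.

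For \eqref{eq:return} we compare densities at time $\Delta$. A state $\Delta+x$ with $0<x<\ell\le\Delta$ is reached only from $x$, with no jump. Its density is
\[
\nu_0\rho e^{-\theta x}e^{-\lambda x}=\rho\,\nu(\Delta+x).
\]
A state $x<\Delta$ is reached by a jump at time $\Delta-x$, which must be the first jump. By \eqref{eq:ell}, its density is
\begin{align*}
&\frac{\nu_0}\mu(1-e^{-\mu\ell})\,\lambda e^{-\lambda(\Delta-x)}+\int_x^\Delta\nu_0\rho e^{-\theta y}\,\lambda e^{-\lambda(y-x)}\,dy\\
&\qquad=\nu_0\rho^2e^{\lambda x}\big[e^{-\mu\Delta}+(e^{-\mu x}-e^{-\mu\Delta})\big]=\rho\,\nu(x).
\end{align*}
Both sides of \eqref{eq:return} have total mass $\rho$, so they also agree on the off state.
\end{IEEEproof}

\begin{thm}\label{thm:exp}
Let $S=\Delta+N$ with $N$ exponential of rate $\mu$, and let $\lambda e^{\lambda\Delta}=\mu/e$. Then $C_\infty=C_F=\lambda$, and
\[
C=\lambda\quad\Longleftrightarrow\quad\mu\Delta\ge\log(1+1/e).
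\]
\end{thm}
\begin{IEEEproof}
For $\Delta=0$ and any $\lambda<\mu$, the FIFO codes of \cite{AV} carry asymptotically $\log(\mu/\lambda)$ nats per packet in mean time $1/\lambda$ per packet. If the latency is $\Delta$ and arrival $i$ is delayed by $i\Delta$, every inter-departure time grows by exactly $\Delta$. So $C_\infty\ge\log(\mu/\lambda)/(\Delta+1/\lambda)=\lambda$, and Theorem~\ref{thm:conv} gives the first claim.

Necessity of the threshold is Theorem~\ref{thm:expconv}. For sufficiency, start the burst input from $\nu$. We compute the joint density of $D_1=\Delta+y$ and the state at time $D_1$.

If the initial state is not off, service starts at once. By \eqref{eq:return}, the contribution is
\[
\mu e^{-\mu y}\,\nu_{\rm on}P_{\Delta+y}=\lambda e^{-\lambda y}\,e^{-\theta y}\nu P_y.
\]
If it is off, service starts at the next jump, after an exponential time of rate $\lambda$. A time $\Delta$ later the state is exactly $\Delta$. The contribution is
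\[
(1-\rho)\int_0^y\lambda e^{-\lambda(y-s)}\mu e^{-\mu s}\,\delta_\Delta P_s\,ds
=\lambda e^{-\lambda y}\int_0^y\theta e^{-\theta s}\,\delta_\Delta P_s\,ds.
\]
By \eqref{eq:reset}, the sum is $\lambda e^{-\lambda y}\nu$. Thus $D_1$ has law $q$, and the state at the departure has law $\nu$ independently of $D_1$. By the strong Markov property the input is matched, and Lemma~\ref{lem:coding} applies.
\end{IEEEproof}

\subsection{Achievability for the Slotted Queue}

Condition \eqref{eq:crit} came from testing \eqref{eq:fixed} on long runs of zeros only. It turns out to imply nonnegativity on every word.

\begin{thm}\label{thm:slot}
In slotted time, let $S=1+N$ with $N$ compound geometric of finite mean. Then $C=\log(1+e^{-h(S)})$ if and only if \eqref{eq:crit} or \eqref{eq:exc} holds. In particular, if $\Prob[S=k]=p(1-p)^{k-1}$ with $0<p<1$, then $C=C_\infty$ if and only if $p+p^p\ge1$.
\end{thm}
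\begin{IEEEproof}
Necessity is Theorem~\ref{thm:slotconv}. By Lemma~\ref{lem:coding}, it remains to construct matched inputs.

If \eqref{eq:exc} holds, then $F$ has the form \eqref{eq:excF} with $\alpha=r-f_1/f_0\le r$. Since $c_2=c_0(r-\alpha)\alpha\ge0$, we have $\alpha\ge0$. Independent arrivals with probability $1-\alpha$ per slot are then matched.

Now assume \eqref{eq:crit}. For a sequence $\phi=(\phi_k)_{k\ge0}$, put $\beta_w(\phi)=c_0\phi_0-\sum_{j=1}^wc_j\phi_j$. For $w\ge0$, define $\psi=L_w\phi$ recursively by
\begin{equation}\label{eq:L}
\psi_k=\zeta r^{w+1}\beta_{w+k}(\phi)+\zeta\sum_{l<k}u_l\psi_l.
\end{equation}
The linear map $L_w$ preserves the cone
\[
\{\phi:\ 0\le\phi_k\le V_k\phi_0\text{ for all }k\}.
\]
Indeed, on this cone $\beta_k(\phi)$ is nonincreasing in $k$, and it is nonnegative by \eqref{eq:crit}. So \eqref{eq:L} gives $\psi_k\ge0$ and $\psi_{k+1}\le(1+\zeta u_k)\psi_k$.

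The cone contains $\phi^*=(r^{-k})_{k\ge0}$ because $u_l\ge1$. Summing geometric series and using \eqref{eq:eta} gives $\sum_w\zeta r^{w+1}\beta_{w+k}(\phi^*)=\eta_k$. Hence $\sum_wL_w\phi^*=\phi^*$, by induction on the coordinate. Each coordinate of $L_w\phi$ involves only finitely many coordinates of $\phi$. It follows that
\[
m_k(0^{w_1}1\cdots0^{w_n}1)=(L_{w_1}\cdots L_{w_n}\phi^*)_k
\]
is a nonnegative consistent family for each $k$. It defines a measure $m_k$ of mass $r^{-k}$ on sequences with infinitely many ones.

Write $\beta_w=c_0m_0-\sum_{j=1}^wc_jm_j$, and define the measure $y_k$ on the same sequences by $y_k(0^w1\,\cdot)=\zeta r^{w+1}\beta_{w+k}$. By \eqref{eq:L}, $m_k=y_k+\zeta\sum_{l<k}u_lm_l$. Splitting on the first symbol gives $\tau y_k=y_{k+1}+\zeta\beta_k$. If $\tau m_l=m_{l+1}$ for all $l<k$, then
\[
\tau m_k=y_{k+1}+\zeta\beta_k+\zeta\sum_{l<k}u_lm_{l+1}
=y_{k+1}+\zeta\sum_{l\le k}u_lm_l=m_{k+1},
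\]
since $u_0=c_0$ and $u_{l-1}-c_l=u_l$. Thus $m_k=\tau^km_0$ for all $k$. The probability law $m_0=y_0$ therefore satisfies \eqref{eq:fixed} and is matched.

For geometric service, $\zeta=p(1-p)^{(1-p)/p}$ and $C_\infty=\log(1+\zeta)$ \cite{BA,Thomas}. Here $c_0=1/p$, $c_1=(1-p)/p$ and $c_j=0$ for $j\ge2$. So \eqref{eq:crit} reads $\zeta\le p^2/(1-p)$, which is $1-p\le p^p$. Condition \eqref{eq:exc} would require $\zeta=p/(1-p)$, and this is impossible because $\zeta<p$.
\end{IEEEproof}

\subsection{Achievability for Mixtures of Exponentials}

We return to continuous time with the general density \eqref{eq:mixture}. The idea is to use an input that offers the right idling time at every instant, and that forgets its past completely during one latency.

\begin{lem}\label{lem:W}
If $\lambda<\mu$, there is a variable $W^*\ge0$, independent of $S$, such that $W^*+S$ has density $q$. Its tail is $\Prob[W^*>x]=e^{-\lambda x}v(x)$, where
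\begin{equation}\label{eq:v}
v(x)=v_\infty+\int_{[\mu-\lambda,\infty)}e^{-tx}\,\pi(dt),
\end{equation}
$\pi$ is a nonnegative measure, and $1-\lambda/\mu\le v_\infty\le v(0)\le1$.
\end{lem}
\begin{IEEEproof}
A Stieltjes function has the form $b+\int_{[0,\infty)}\Lambda(dt)/(z+t)$ with $b\ge0$ and $\Lambda\ge0$. If $\varphi$ is a nonzero Stieltjes function, so is $1/(z\varphi(z))$ \cite[Thms.~6.2 and 7.3]{SSV}. Apply this to $\varphi(z)=\E[R/(R-\lambda+z)]$, which is analytic and nonzero off $(-\infty,\lambda-\mu]$. By Stieltjes inversion, the measure representing $1/(z\varphi(z))$ has no mass in $(0,\mu-\lambda)$. Its atom at zero is $v_\infty=1/\varphi(0)\ge1-\lambda/\mu$. Setting $z=\lambda+s$, we obtain
\[
\frac\lambda{(\lambda+s)\E[e^{-sN}]}=\lambda b+v_\infty\frac\lambda{\lambda+s}+\int\frac{\lambda+t}{\lambda+t+s}\,\pi(dt)
\]
with $\pi\ge0$ supported on $[\mu-\lambda,\infty)$. The weights sum to one, as $s=0$ shows. This is the Laplace transform of the required $W^*$.
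\end{IEEEproof}

\begin{lem}\label{lem:dep}
Let $v$ be as in Lemma~\ref{lem:W}, with $\lambda=2$ and $\mu\ge42$. There is a random closed set $\A\subset[0,\infty)$ such that, for all $t,x\ge0$,
\begin{enumerate}
\item $\Prob[\A\cap[t,t+x]=\emptyset]=e^{-2x}v(x)$;
\item $\A\cap[0,t]$ and $\A\cap[t+1,\infty)$ are independent.
\end{enumerate}
\end{lem}

The proof is in the Appendix.

\begin{thm}\label{thm:mix}
Let $S=\Delta+N$, where $N$ has density \eqref{eq:mixture} with $R\ge\mu>0$ and $h(S)>-\infty$. Suppose that the root of \eqref{eq:lambda} satisfies $\lambda\le\mu/21$, or equivalently that
\[
\mu\Delta\ge21\big(\log(21/\mu)-h(S)\big).
\]
Then $C=C_F=\lambda$. If in addition $\E[R]=\infty$ or $\Var(R)>\lambda\E[R]$, then $C>C_\infty$. In particular, for every such $N$ that is not exponential, $C>C_\infty$ for all sufficiently large $\Delta$.
\end{thm}
\begin{IEEEproof}
Choose the unit of time so that $\lambda=2$, and hence $\mu\ge42$. Since $\E[N]\le1/\mu$, we have $h(S)\le1-\log\mu$. Then \eqref{eq:lambda} gives $\lambda\Delta\ge\log21-1>2$, so $\Delta>1$.

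Use the input of Lemma~\ref{lem:dep}. For each fixed $t$, the variable $\omega(t)$ has the law of $W^*$. The density of $(t_1,\ldots,t_n)$ is the expectation of \eqref{eq:density} over $\A$. It vanishes unless every $t_i-t_{i-1}$ exceeds $\Delta$. In that case the $i$th factor is determined by $\A\cap[t_{i-1},t_i-\Delta]$. These intervals are separated by $\Delta>1$, so the factors are independent. By Lemma~\ref{lem:W}, the $i$th factor has mean $q(t_i-t_{i-1})$. The input is matched, and Lemma~\ref{lem:coding} gives $C=C_F=\lambda$.

The strict inequality follows from Theorem~\ref{thm:fifo}. The last statement follows because $\lambda\to0$ as $\Delta\to\infty$.
\end{IEEEproof}

For example, a gamma density with rate $\mu$ and shape less than one has the form \eqref{eq:mixture} with $\E[R]=f(0+)=\infty$. For such a server, the bufferless queue is strictly better throughout the range $\lambda\le\mu/21$. The constant $21$ has not been optimized.

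\section{Conclusion}\label{sec:concl}

A bufferless queue can reach the feedback capacity even though the transmitter never learns which packets were dropped. For shifted exponential service this happens exactly when $\mu\Delta\ge\log(1+1/e)$, and for slotted geometric service exactly when $p+p^p\ge1$. The slotted criterion for reaching the entropy bound extends to all compound geometric laws of finite mean. For the non-exponential mixtures of Theorem~\ref{thm:mix} with a long latency, dropping packets is strictly better than queueing them. The value of the capacity below the thresholds, and the exact threshold for a general mixture, are not settled here.

\appendix[Proof of Lemma~\ref{lem:dep}]

The measure $\pi$ is supported on $[40,\infty)$ and has mass at most $v_\infty/20$, while $v_\infty\ge20/21$. The function $v$ is log-convex, so $k=-v'/v$ is nonnegative and nonincreasing. Put
\[
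a(x)=\exp\Big(-\int_0^xk(\max(y,\tfrac12))\,dy\Big),\qquad G(y)=k(y)-k(\max(y,\tfrac12)).
\]
Then
\begin{equation}\label{eq:factor}
e^{-2x}v(x)=\exp\Big(-x+\log v(0)-\int_0^xG(y)\,dy\Big)\cdot e^{-x}a(x).
\end{equation}
For each of the two factors, we construct a set with property 2) that misses every interval of length $x$ with that probability. The union of independent copies of the two sets proves the lemma.

\emph{Step 1: The first factor.} Let $\Xi$ be uniform on $(0,1)$. For $j\ge0$, let $g_j$ be the length of $\{y>0:G(y)>j+\Xi\}$. Let $\mathcal K$ consist of the interval $[0,-\log v(0)]$, followed by points at successive distances $g_0,g_1,\ldots$, and their limit. Since $G$ is nonincreasing,
\[
\sum_j\min(g_j,x)=\int_0^x\#\{j\ge0:j+\Xi<G(y)\}\,dy.
\]
The integrand has mean $G(y)$, is at most $G(y)+1$, and vanishes for $y\ge\frac12$. Thus $\mathcal K$ has diameter at most $\frac12-\log v_\infty<1$. Also, the mean Lebesgue measure of $\mathcal K+[0,x]$ is $x-\log v(0)+\int_0^xG$.

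Place independent copies of $\mathcal K$ at the points of a unit-rate Poisson process on the line. Their union is closed, satisfies 2), and misses $[t,t+x]$ with probability equal to the first factor of \eqref{eq:factor}.

\emph{Step 2: A renewal process for the second factor.} For $x\ge\frac12$, the function $a$ is a constant multiple of $v$, with constant at most $1/v_\infty$. So $|a'|$ and $|a''|$ are at most $\frac1{20}\sup_{t\ge40}t^2e^{-tx}=80e^{-40x}$ there. For $x<\frac12$ we have $a(x)=e^{-k(1/2)x}$, with $k(\frac12)\le2e^{-20}$. With $\varepsilon=80e^{-20}<2\cdot10^{-7}$, it follows that
\begin{equation}\label{eq:abound}
|a(x)-a(\infty)|,\ |a'(x)|,\ |a''(x)|\ \le\ \varepsilon\,e^{-40(x-1/2)^+}.
\end{equation}
Here $a'$ is continuous, and $a''(\frac12)$ is taken from the right.

Put $a_0=a$, $a_1=a-a'$ and $a_2=a-2a'+a''$. Consider the stationary renewal process with inter-point density $e^{-x}a_2(x)/a_1(0)$. It misses an interval of length $x$ with probability $e^{-x}a(x)$. We will alter its law so that 2) holds and these probabilities are unchanged.

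Cut time into blocks of length $\frac12$. Let $b$ be the law of the configuration in one block, and let $\circ$ denote the empty block. Let $\Phi$ be the density of a string of consecutive blocks with respect to the product of copies of $b$. For blocks $x$ and $x'$, let $s$ be the distance from the last point of $x$ to its right end, and let $t$ be the distance from the left end of $x'$ to its first point. For an empty block the distance is $\frac12$. Let $i,i'\in\{0,1\}$ indicate whether $x,x'$ are nonempty.

On a window, the renewal density is $e^{-\text{length}}$ times a factor $a_2$ for each interior gap, $a_1$ for each end gap, and $1/a_1(0)$ for each point. An empty window has the single factor $a_0$. Consequently
\begin{equation}\label{eq:Phi}
\Phi(x\circ^jx')=\frac{a_{i+i'}(s+j/2+t)}{a_i(s)\,a(\frac12)^j\,a_{i'}(t)},\qquad j\ge0.
\end{equation}

\emph{Step 3: Cumulants.} A \emph{tiling} of a string is a partition into consecutive substrings. Set $\kappa=1$ on single blocks. Define $\kappa$ on the strings $x\circ^jx'$, recursively in $j$, by requiring that $\Phi$ on each such string equal the sum over tilings of the product of $\kappa$ over the tiles. Every tile of length at least two is again of this form.

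Give the index $j$ the weight $(a(\frac12)z)^j$. Let $H_{xx'}$, $Q_{xx'}$, $Q_{x\cdot}$, $Q_{\cdot x'}$ and $Q$ be the generating functions of $\kappa(x\circ^jx')$, $\Phi(x\circ^jx')$, $\Phi(x\circ^j)$, $\Phi(\circ^jx')$ and $\Phi(\circ^j)$, respectively. The string of length zero has $\Phi=1$.

A tiling of $x\circ^j$ is a first tile followed by a tiling of empty blocks, so first tiles have generating function $Q_{x\cdot}/Q$. Likewise, last tiles have generating function $Q_{\cdot x'}/Q$. Separating the tiling with a single tile from all others gives
\begin{equation}\label{eq:H}
H_{xx'}=Q_{xx'}-Q_{x\cdot}Q_{\cdot x'}/Q.
\end{equation}
Integration against $b(dx)$ turns $Q_{xx'}$ into $Q_{\cdot x'}$ and $Q_{x\cdot}$ into $Q$. Hence $\kappa(x\circ^jx')$ integrates to zero in $x$, and similarly in $x'$.

To bound $\kappa$, define for $l=0,1,2$
\[
B_l(y)=(1-z)\sum_{j\ge0}z^ja_l(y+\tfrac j2)
=a_l(y)+\sum_{j\ge1}z^j\big[a_l(y+\tfrac j2)-a_l(y+\tfrac{j-1}2)\big].
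\]
By \eqref{eq:abound}, $|a_l-1|\le5\varepsilon$, and the $j$th bracket is at most $8\varepsilon e^{-20(j-2)^+}$ in absolute value. Thus $B_l(y)$ is analytic in a neighborhood of $|z|\le10$, and on that disk $|B_l(y)-1|\le900\varepsilon<10^{-3}$. At $z=1$, it equals $a(\infty)$ for every $l$ and $y$. By \eqref{eq:Phi} and \eqref{eq:H},
\[
H_{xx'}=\frac{B_{i+i'}(s+t)B_0(0)-B_i(s)B_{i'}(t)}{(1-z)\,B_0(0)\,a_i(s)\,a_{i'}(t)}.
\]
The numerator vanishes at $z=1$, so $H_{xx'}$ is analytic on $|z|\le10$. On the boundary circle, the numerator is at most $5\cdot10^{-3}$ and the denominator at least $8$ in modulus. Since $a(\frac12)>0.9$, Cauchy's estimate gives
\[
|\kappa(x\circ^jx')|\le10^{-3}\,9^{-j}.
\]

\emph{Step 4: The new law.} Let $\chi(\circ)=1$, and let $\chi(x)=-b(\circ)/(1-b(\circ))$ for nonempty $x$. Then $\int\chi\,db=0$, and $|\chi|\le2$ because $b(\circ)\le e^{-1/2}<\frac23$. Extend $\kappa$ to all strings by
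\[
\kappa(x_0x_1\cdots x_{j+1})=\kappa(x_0\circ^jx_{j+1})\prod_{l=1}^j\chi(x_l).
\]
On strings of length $j+2$, this function is bounded by $10^{-3}(2/9)^j$ and integrates to zero in \emph{each} argument.

Let $Z_n=Z(x_1\cdots x_n)$ be the sum over tilings of the product of the extended $\kappa$. Then $Z_0=Z_1=1$, and splitting off the last tile gives
\[
Z_n=Z_{n-1}+\sum_{j=0}^{n-2}\kappa(x_{n-j-1}\cdots x_n)\,Z_{n-j-2}.
\]
We claim that $Z_n\ge Z_{n-1}/2>0$. Inductively, $Z_{n-j-2}\le2^{j+1}Z_{n-1}$. The sum is then at most $2\cdot10^{-3}\sum_j(4/9)^jZ_{n-1}<Z_{n-1}/2$ in absolute value, which proves the claim.

Integrating out $x_l$ removes every tiling in which $x_l$ is not a tile by itself. Therefore
\[
\int Z(x_1\cdots x_n)\,b(dx_l)=Z(x_1\cdots x_{l-1})\,Z(x_{l+1}\cdots x_n).
\]
So the functions $Z$ are consistent probability densities. They define a stationary sequence of blocks in which the blocks on the two sides of any one block are independent. Blocks have length $\frac12$, so the resulting point process satisfies 2).

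Finally, $Z=\Phi$ on single blocks and on all strings $x\circ^jx'$. The event that $[t,t+x]$ contains no point consists of such strings only. Its probability is therefore still $e^{-x}a(x)$, the second factor of \eqref{eq:factor}. \hfill$\blacksquare$

\end{document}
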